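# Optimal Sample Reports and the Traveling Salesman

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based scoring rule pays a forecaster for a list of $m$ points. Independent draws lose order $1/m$ in expected score, and a strategic forecaster can do better. We bound how much better, and how accurate the resulting report is. The results hold for the energy score on $\mathbb R^d$ and every belief with a finite mean, and for the Laplace kernel score on compact domains. Let $L_m$ be the expected length of a minimum spanning tree on $m+1$ draws from the belief. The best report loses $O(L_m/m^2)$, while the losses of the best reports of sizes $m,m+1,\dots$ sum to $\Omega(L_m/m)$. In particular, the loss is $O(m^{-2})$ exactly when the belief is supported on a curve of finite length. Every score-maximizing report is within Wasserstein distance $O(L_m/m)$ of the belief, and on average over sizes from $m$ to $3m$ no reports achieve a smaller order. The constants may depend on the dimension, but not on the belief.

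## Introduction

Forecasts of continuous quantities are often delivered as finite samples, such as a weather ensemble or the output of a posterior simulation. Zawadzki and Lahaie (2015) proposed paying for such a sample by applying a kernel score to its empirical measure. For bounded kernels they showed that $m$ independent draws come within $O(1/m)$ of the best expected score, and that a fee of $\tau$ per point limits a sampling agent to $O(1/\tau)$ points. They also observed that an agent who chooses its points will minimize the maximum mean discrepancy (MMD) to its belief.

This paper asks how far those guarantees can be improved for an agent who chooses its points. There are two questions. The first is how small the lost score can be for a given belief. The second is whether the report is any good to the center, who may care about Lipschitz losses, and hence Wasserstein distance, more than about the kernel used for payment.

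For the energy and Laplace kernels, both answers are governed by the spanning tree length $L_m$. We prove a lower bound on the lost score, summed over report sizes, which identifies exactly the polynomial rates that each belief admits. We also prove that score-maximizing reports attain the best Wasserstein error available to equally weighted points, up to a dimensional constant and an average over nearby sizes. The energy score achieves this without tuning and without any regularity of the belief beyond a finite mean.

On the real line the second conclusion is known, because the same quantiles optimize both criteria (Bröcker 2012; Xu and Berger 2019). In higher dimensions, the optimal reports are the *support points* of Mak and Joseph (2018). The closest work is that of Colasanto et al. (2026), who obtain two-sided rates for the optimal energy distance when the target is Ahlfors regular. Wasserstein approximation by equally weighted points has been studied separately (Chevallier 2018; Quattrocchi 2024). General comparisons between MMD and Wasserstein distance (Modeste and Dombry 2024) lose a power that depends on the ambient dimension, so they miss the optimal rate for beliefs on curves and surfaces.

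Our main tool is a comparison that adapts to the belief. We derive it from the traveling salesman theorem of Jones (1990) and Okikiolu (1992), applied to the graph of a Lipschitz test function. We also use Whitney's (1934) extension method, stratified sampling as in discrepancy theory (Beck and Chen 1987), and the moats of Goemans and Williamson (1995). After developing the theory we give its consequences for convergence rates and reporting fees.

## Background

The agent's belief $P$ is a probability measure on $\mathbb R^d$ with finite mean. A report is a list $X=(x_1,\dots,x_m)$, with repetitions allowed, which we identify with its empirical measure. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $d$. The closed ball is $B(z,r)$, and $\nu(f)=\int f\,d\nu$.

**Def. 1** (Sample score; Zawadzki and Lahaie 2015). *For a positive definite kernel $K$,*
$$\hat S_K(X,\omega)=\frac1m\sum_i K(x_i,\omega)-\frac1{2m^2}\sum_{i,j}K(x_i,x_j).$$

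Reporting $X$ in place of $P$ lowers the expected score by $\frac12\iint K\,d\nu\,d\nu$, where $\nu=X-P$. We call this the *deficit* $D(X)$.

Until Prop. 3 we take $K(x,y)=|x|+|y|-|x-y|$. Up to a term independent of the report, this gives the energy score (Gneiting and Raftery 2007). Its deficit has the Fourier representation (Székely and Rizzo 2013)
$$D(X)=-\frac12\iint|x-y|\,d\nu\,d\nu=c_d\int\frac{|\hat\nu(\xi)|^2}{|\xi|^{d+1}}\,d\xi. \tag{1}$$

Accuracy is measured by the Wasserstein distance $W(X,P)$, the least value of $\mathbb E|x-\omega|$ over couplings of $X$ and $P$. By Kantorovich duality it is the supremum of $\nu(f)$ over 1-Lipschitz $f$. Put
$$D_m=\inf_{|X|=m}D(X),\qquad w_m=\min_{|X|=m}W(X,P),\qquad \bar w_m=\frac1{2m}\sum_{k=m}^{3m-1}w_k .$$
A report of size $m$ is *optimal* if its deficit is $D_m$.

A *network* is a point or a connected finite union of segments. We write $|T|$ for the length of a network $T$, and $\delta_T(x)$ for the distance from $x$ to $T$. Doubling its edges gives a closed walk of length $2|T|$ that covers $T$.

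**Def. 2** (Network cost). *With the infimum taken over networks,*
$$\lambda_m=\inf_T\left\{\frac{|T|}{m}+P(\delta_T)\right\}.$$

This is a penalized form of the average-distance problem of Buttazzo, Oudet, and Stepanov (2002). Note that $\lambda_m$ is nonincreasing and $m\lambda_m$ is nondecreasing.

Let $\omega_0,\omega_1,\dots$ be independent draws from $P$. Let $\operatorname{mst}$ denote the length of a minimum spanning tree, and set $L_m=\mathbb E\operatorname{mst}(\omega_0,\dots,\omega_m)$.

**Lem. 1.** *We have $\lambda_m/4\le L_m/m\le4\lambda_m$. Moreover,*
$$\mathbb E\operatorname{mst}(\omega_1,\dots,\omega_m)\le8m\lambda_m,\qquad \mathbb E\min_{1\le i\le m}|\omega_0-\omega_i|\le8\lambda_m .$$

*Proof.* Shortcutting the closed walk shows that a finite subset of a network $T$ has $\operatorname{mst}\le2|T|$. Joining each draw to $T$ therefore gives $L_m\le2|T|+2(m+1)P(\delta_T)$, so $L_m\le4m\lambda_m$.

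Shortcutting also bounds the first displayed expectation by $2L_m$. The nearest-neighbor distances in a finite list sum to at most twice its $\operatorname{mst}$, so the second is at most $2L_m/(m+1)$. Finally, using the spanning tree of $\omega_1,\dots,\omega_m$ in Def. 2 gives $\lambda_m\le4L_m/m$. □

We rely on one deep result.

**Traveling salesman theorem** (Jones 1990; Okikiolu 1992). *Let $\Gamma\subset\mathbb R^n$ be compact and connected, with finite length. For a dyadic cube $I$ of side $\ell(I)$, let $3I$ be its concentric triple, and let $t(I)$ be the least $t$ such that $\Gamma\cap3I$ lies within distance $t$ of a line. Then*
$$\sum_I \frac{t(I)^2}{\ell(I)}\le C_n\operatorname{length}(\Gamma).$$

## Theory

We first show that $\lambda_m$ describes the accuracy that a cooperative agent could offer. We then show that a strategic agent offers the same accuracy, and deduce the lower bound on deficits.

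### What a Report Can Achieve

A short network yields a good report by stratifying along it.

**Prop. 1.** *For every $m$, $D_m\le\lambda_m/m$ and $w_m\le2\lambda_m$.*

*Proof.* Fix $T$ and a 1-Lipschitz surjection $\gamma:[0,2|T|]\to T$. Let $t(\omega)$ be the least parameter at which $\gamma$ is nearest to $\omega$. Cut the law of $t(\omega)$ at its $m$-quantiles, splitting atoms if needed. This writes $P=\frac1m\sum_iP_i$, where under $P_i$ the parameter lies in an interval $I_i$, and $\sum_i|I_i|\le2|T|$.

Let $s_i$ be the mean distance between two independent draws from $P_i$. Then $s_i\le|I_i|+2P_i(\delta_T)$, so
$$\sum_is_i\le2|T|+2mP(\delta_T).$$
Draw $x_i\sim P_i$ independently. The cross terms in (1) have mean zero, so $\mathbb ED(X)=\sum_is_i/(2m^2)$. Transporting each $P_i$ to $x_i$ gives $\mathbb EW(X,P)\le\sum_is_i/m$. Now take the infimum over $T$. □

No converse can hold for each individual $m$, since $P$ might itself be an $m$-point empirical measure. However, gaps in the belief cannot be compatible with every report size.

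**Prop. 2.** *For every $m$, $\lambda_m/218\le\bar w_m\le2\lambda_m$.*

*Proof.* The upper bound follows from Prop. 1. For the lower bound, let $Y_k$ attain $w_k$. Choose $j\in[m,2m-1]$ with $w_j\le2\bar w_m$, and let $F$ be the support of $Y_j$.

Let $\mathcal U_r$ be the set of connected components of the open $r$-neighborhood of $F$. Kruskal's algorithm gives
$$\operatorname{mst}(F)=2\int_0^\infty(|\mathcal U_r|-1)\,dr.$$
For $y\in F$ and any $z$, the sum $\sum_{U\in\mathcal U_r}|1_U(y)-1_U(z)|$ is at most 2, and it vanishes when $r>|y-z|$. Integrating against an optimal coupling,
$$\int_0^\infty\sum_{U\in\mathcal U_r}|Y_j(U)-Y_k(U)|\,dr\le2W(Y_j,Y_k)\le2(w_j+w_k). \tag{2}$$

Suppose $|\mathcal U_r|\ge2$. Then each $Y_j(U)$ equals $a/j$ for some $0<a<j$, whereas $Y_k(U)$ is a multiple of $1/k$. As $k$ runs over $m,\dots,m+j-1$, the residue of $ka/j$ modulo 1 is uniform on the multiples of $1/q$, for some $q\ge2$. Its mean distance from the integers is $\lfloor q^2/4\rfloor/q^2\ge2/9$. Since $k<3m$, the average of $|Y_j(U)-Y_k(U)|$ is at least $2/(27m)$.

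Averaging (2) over these $k$ gives $\operatorname{mst}(F)/(27m)\le8\bar w_m$. The spanning tree $T$ of $F$ also has $P(\delta_T)\le w_j$. Hence $\lambda_m\le216\bar w_m+2\bar w_m$. □

### What the Score Enforces

The deficit controls errors in smoothed counts at all scales together. Throughout, $r$ ranges over integer powers of 2. A *bump at $(z,r)$* is a smooth function $\psi$ supported in $B(z,4r)$ with $|\partial^\alpha\psi|\lesssim r^{-|\alpha|}$ for $|\alpha|\le d+1$. A set is *$r$-separated* if its points are at mutual distance at least $r$.

**Lem. 2.** *For each $r$, let $Z_r$ be $r$-separated, and let $\psi_{z,r}$ be a bump at $(z,r)$ for each $z\in Z_r$. Then, with $\nu=X-P$,*
$$\sum_r\sum_{z\in Z_r}r\,\nu(\psi_{z,r})^2\lesssim D(X).$$

*Proof.* Fix $r$ and a finite sum $h=\sum_za_z\psi_{z,r}$. The supports have bounded overlap, so Plancherel's theorem gives
$$\int|\hat h(\xi)|^2(1+r|\xi|)^{2d+2}\,d\xi\lesssim r^d\sum_za_z^2.$$
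Take $a_z=\nu(\psi_{z,r})$, so that $\nu(h)=\sum_za_z^2$. Cauchy–Schwarz on the Fourier side yields
$$\sum_z\nu(\psi_{z,r})^2\lesssim r^d\int|\hat\nu(\xi)|^2(1+r|\xi|)^{-2d-2}\,d\xi.$$
Multiply by $r$ and sum. Since $\sum_rr^{d+1}(1+r|\xi|)^{-2d-2}\lesssim|\xi|^{-d-1}$, the claim follows from (1). □

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,3)$ and is supported in $B(0,4)$. Put $\chi_{z,r}(x)=\chi((x-z)/r)$.

We will twice use the following *Whitney family* of a 1-Lipschitz function $\rho\ge0$. Let $Z_r$ be a maximal $r$-separated subset of $\{8r\le\rho<16r\}$. The balls $B(z,r)$ with $z\in Z_r$ cover this shell. On $B(z,4r)$ we have $4r\le\rho\le20r$, so these larger balls have bounded overlap even across scales. Thus every probability measure $Q$ with finite mean satisfies
$$Q(\rho)\le16\sum_{r,z}r\,Q(B(z,r)),\qquad\sum_{r,z}r\,Q(B(z,4r))\lesssim Q(\rho). \tag{3}$$

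Because reported points are indivisible, a report with small deficit cannot stray far from a network that serves the belief well.

**Lem. 3.** *If $X$ has at most $k$ points, then $X(\delta_T)\lesssim P(\delta_T)+kD(X)$ for every network $T$.*

*Proof.* Use the Whitney family of $\delta_T$. Suppose $B(z,r)$ contains a reported point, and put $q=X(\chi_{z,r})$ and $p=P(\chi_{z,r})$. Then $q\ge1/k$. Either $q\le2p$, or $q\le kq^2\le4k(q-p)^2$. So every ball in the family satisfies
$$X(B(z,r))\le2P(B(z,4r))+4k\,\nu(\chi_{z,r})^2.$$
Multiply by $r$, sum, and apply (3) and Lem. 2. □

The next lemma is the central step. It replaces a Lipschitz function by one that nearly agrees with it on the network and that the score controls, at a price depending only on the network's length.

**Lem. 4.** *Let $T$ be a network, $f$ a 1-Lipschitz function on $\mathbb R^d$, and $\epsilon>0$. There is a bounded smooth $g$ with $|f-g|\lesssim\delta_T+\epsilon$ such that, for every report $X$ and $\nu=X-P$,*
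$$|\nu(g)|\lesssim\sqrt{|T|\,D(X)}.$$

*Proof.* If $T$ is a point, take $g$ constant. Otherwise rescale so that $\operatorname{diam}T=1$, which gives $|T|\ge1$. Subtract a constant so that $f$ vanishes somewhere on $T$.

*Step 1: flatness.* For $j\ge0$, let $r_j=2^{-j}$ and let $N_j$ be a maximal $r_j$-separated subset of $T$. For $z\in N_j$, let $\beta_{j,z}$ be the least $\beta$ such that
$$\{(x,f(x)):x\in T\cap B(z,7r_j)\}$$
lies within distance $\beta r_j$ of a line in $\mathbb R^{d+1}$.

This set is contained in $3I$, where $I$ is the dyadic cube of side $16r_j$ containing $(z,f(z))$. Each cube arises from boundedly many $z$. The graph of $f$ over $T$ is connected and has length at most $\sqrt2|T|$. The traveling salesman theorem therefore gives
$$\sum_{j,z}\beta_{j,z}^2r_j\lesssim|T|. \tag{4}$$

*Step 2: affine approximations.* For $z\in N_j$, connectedness provides $z'\in T$ with $|z'-z|=r_j/2$. Set
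$$u=\frac{z'-z}{|z'-z|},\qquad s=\frac{f(z')-f(z)}{|z'-z|},\qquad A_{j,z}(x)=f(z)+s\,u\cdot(x-z).$$
Each $A_{j,z}$ is 1-Lipschitz and agrees with $f$ at $z$. We claim that if $y\in N_{j+1}$ and $|y-z|\le6r_j$, then on $B(z,4r_j)$,
$$|A_{j+1,y}-A_{j,z}|+r_j|\nabla A_{j+1,y}-\nabla A_{j,z}|\lesssim\beta_{j,z}r_j. \tag{5}$$

Write $\beta=\beta_{j,z}$. The claim is immediate if $\beta\ge1/100$. Otherwise let $(a,b)\in\mathbb R^d\times\mathbb R$ be a unit direction of the best line. Both defining chords have endpoints in $B(z,7r_j)$ and length at least $r_j/4$. So for either chord, $(u,s)$ is within $8\beta$ of a multiple of $(a,b)$. As $|u|=1$ and $|s|\le1$, this forces $|a|\ge1/2$.

The map $G(a,b)=ba/|a|^2$ is unchanged when its argument is multiplied by a nonzero scalar. It is uniformly Lipschitz within distance $1/10$ of $(u,s)$, and $G(u,s)=su$. Hence both gradients are within $O(\beta)$ of $v=G(a,b)$. Also $v\cdot a=b$ and $|v|\le2$, so closeness to the line gives
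$$f(y)-f(z)=v\cdot(y-z)+O(\beta r_j).$$
The two affine functions thus differ by $O(\beta r_j)$ at $y$, which proves (5).

*Step 3: gluing.* Order each $N_j$ and put
$$\theta_{j,z}=\chi_{z,r_j}\prod_{y\in N_j,\ y<z}(1-\chi_{y,r_j}).$$
These are nonnegative bumps. Their sum over $z$ is at most 1, and equals 1 where $\delta_T\le2r_j$. Define
$$g_0=\sum_{z\in N_0}\theta_{0,z}A_{0,z},\qquad g_{j+1}=g_j+\sum_{y\in N_{j+1}}\theta_{j+1,y}(A_{j+1,y}-g_j).$$
The bumps of level $j+1$ are supported in $\{\delta_T\le2r_j\}$, where $g_j=\sum_z\theta_{j,z}A_{j,z}$. Consequently
$$g_{j+1}-g_j=\sum_{z\in N_j}\Big[\theta_{j,z}\sum_{y\in N_{j+1}}\theta_{j+1,y}(A_{j+1,y}-A_{j,z})\Big].$$
Only pairs with $|y-z|\le6r_j$ contribute. By (5), each bracket is $\beta_{j,z}r_j$ times a bump at $(z,r_j)$. Also, $g_0$ is a sum of boundedly many bumps at scale 1. Cauchy–Schwarz, Lem. 2 and (4) now give, for every $J$,
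$$|\nu(g_J)|\lesssim\Big(1+\sum_{j,z}\beta_{j,z}^2r_j\Big)^{1/2}D(X)^{1/2}\lesssim\sqrt{|T|\,D(X)}.$$

*Step 4: approximation.* If $\delta_T(x)>2$, then $g_J(x)=g_0(x)$ is bounded and $|f(x)|\le\delta_T(x)+1$, as required.

Otherwise let $j\le J$ be largest with $\delta_T(x)\le2r_j$. Then $g_J(x)$ is a convex combination of values $A_{i,z}(x)$ with $i\ge j$ and $|x-z|\le4r_i$. Each is within $8r_j$ of $f(x)$. Either $j=J$ or $r_j<\delta_T(x)$. So $g=g_J$ works once $r_J\le\epsilon$. □

Combining these lemmas compares the two distances.

**Thm. 1.** *For every network $T$ and every report $X$ with at most $k$ points,*
$$W(X,P)\lesssim\sqrt{|T|\,D(X)}+kD(X)+P(\delta_T). \tag{6}$$
*In particular,*
$$W(X,P)\lesssim\lambda_k+kD(X). \tag{7}$$
*Optimal reports exist, and every optimal report $X_m$ of size $m$ satisfies*
$$W(X_m,P)\lesssim L_m/m\lesssim\bar w_m .$$

*Proof.* For 1-Lipschitz $f$, take $g$ from Lem. 4. Then
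$$\nu(f)=\nu(g)+\nu(f-g)\lesssim\sqrt{|T|\,D(X)}+X(\delta_T)+P(\delta_T)+\epsilon.$$
Apply Lem. 3 and let $\epsilon\to0$ to obtain (6). The inequality $\sqrt{|T|D}\le|T|/k+kD$ gives (7).

By (7), the continuous function $D$ on $m$-point reports has bounded sublevel sets, so it attains its minimum. The last claim follows from (7), Props. 1 and 2, and Lem. 1. □

### A Lower Bound on the Deficit

Inequality (6) can also be read in reverse. Reports cannot be too accurate, by Prop. 2, so they cannot score too well. What remains is to control the term $P(\delta_T)$.

**Thm. 2.** *For every belief with finite mean and every $m$,*
$$D_m\le\frac{4L_m}{m^2}\qquad\text{and}\qquad\sum_{k\ge m}D_k\gtrsim\frac{L_m}{m}.$$

*Proof.* The first claim is Prop. 1 with Lem. 1. For the second, let $\Delta=\sum_{k\ge m}D_k$, which we may assume finite. Let $X_k$ be optimal and $\nu_k=X_k-P$. Define the 1-Lipschitz function
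$$\rho(x)=\inf\{t\ge0:P(B(x,t))>1/(4m)\}.$$

We first show that $P(\rho)\lesssim\Delta$. In the Whitney family of $\rho$, put $a_z=P(B(z,r))$ and $b_z=P(B(z,4r))$, and discard balls with $b_z=0$. Since $4r<\rho(z)$, we have $b_z\le1/(4m)$. So at least $1/(4b_z)$ integers $k$ satisfy $m\le k\le1/(2b_z)$.

Fix such a $k$. If $X_k$ has a point in $B(z,3r)$, then $\nu_k(\chi_{z,r})\ge1/k-b_z\ge a_z$. If it has none, then $\nu_k(\chi_{z,r/2})\le-a_z$. Both test functions are bumps at $(z,r)$. Apply Lem. 2 for each $k$ and sum over $k$. Cauchy–Schwarz and (3) then give
$$\Delta\gtrsim\sum_{r,z}\frac{r\,a_z^2}{b_z}\ge\frac{(\sum r\,a_z)^2}{\sum r\,b_z}\gtrsim P(\rho).$$
If no balls remain, then $P(\rho)=0$ and the bound is trivial.

Next, let $T$ be the minimum spanning tree of $Mm$ independent draws, for an integer $M$ to be chosen. Lem. 1 gives $\mathbb E|T|\le8Mm\lambda_m$. For each $x$, write $p_t=P(B(x,t))$. Then
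$$\mathbb E\,\delta_T(x)\le\int_0^\infty(1-p_t)^{Mm}dt\le\rho(x)+e^{-(M-1)/4}\int_0^\infty(1-p_t)^m\,dt.$$
The last integral is the expected distance from $x$ to $m$ draws. By Lem. 1,
$$\mathbb E\,P(\delta_T)\le P(\rho)+8e^{-(M-1)/4}\lambda_m .$$

Apply (6) to $X_k$, average over $m\le k<3m$, and take expectations over $T$. Prop. 2 and Jensen's inequality give
$$\lambda_m\le C\left(\sqrt{M\lambda_m\Delta}+\Delta+e^{-(M-1)/4}\lambda_m\right),$$
where $C$ depends only on $d$. Choose $M$ with $Ce^{-(M-1)/4}\le1/2$. Then $\lambda_m\lesssim\Delta$, and Lem. 1 completes the proof. □

The energy kernel is unbounded, so we record the corresponding statement for a bounded kernel covered by Zawadzki and Lahaie's analysis.

**Prop. 3.** *Let the belief and all reports lie in a compact set $\Omega\subset\mathbb R^d$. The deficit $D'$ of the Laplace kernel $e^{-|x-y|/\sigma}$ is within constant factors of $D$. Hence Thms. 1 and 2 hold for this kernel, with all constants now depending on $d$, $\sigma$ and $\Omega$.*

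*Proof.* Up to a constant, $D'=\int|\hat\nu|^2(1+\sigma^2|\xi|^2)^{-(d+1)/2}d\xi$. So $D'=O(D)$, and the part of (1) with $|\xi|\ge1$ is $O(D')$.

Let $\eta$ be smooth, compactly supported and equal to 1 on $\Omega$. Since $\nu$ has total mass zero, $\hat\nu(\xi)$ is the integral of $\eta(x)(e^{-i\xi\cdot x}-1)$ against $\nu$. For $|\xi|<1$ this function has Sobolev $H^{d+1}$ norm $O(|\xi|)$, so $|\hat\nu(\xi)|^2=O(|\xi|^2D')$. As $|\xi|^{1-d}$ is integrable near zero, $D=O(D')$.

Finally, the reports built in Prop. 1 lie in $\Omega$, and restricting reports to $\Omega$ preserves lower bounds. □

## Consequences

The following statements concern the energy score and beliefs with finite mean. By Prop. 3 they also hold for the Laplace kernel on a compact domain, with different constants.

### Convergence

The bounds identify which polynomial rates each belief admits.

**Cor. 1.** *For any $\gamma>0$ and any choice of optimal reports $X_m$, the following are equivalent:*

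1. $L_m=O(m^{1-\gamma})$;
2. $D_m=O(m^{-1-\gamma})$;
3. $W(X_m,P)=O(m^{-\gamma})$;
4. $w_m=O(m^{-\gamma})$.

*Proof.* Thm. 2 shows that 1 and 2 are equivalent. Thm. 1 shows that 1 implies 3 and that 4 implies 1. Clearly 3 implies 4. □

Logarithmic factors are captured too. If $L_m$ has order $m^{1-\gamma}(\log m)^b$ with $\gamma>0$, then Thm. 2 shows that $\sum_{k\ge m}D_k$ has order exactly $m^{-\gamma}(\log m)^b$.

The fastest rate has a geometric description.

**Cor. 2.** *We have $D_m=O(m^{-2})$ if and only if the support of $P$ lies on a curve of finite length. We have $D_m=o(m^{-2})$ only if $P$ is a point mass.*

*Proof.* On a curve of length $\ell$ we have $L_m\le\ell$, so $D_m=O(m^{-2})$.

Conversely, if $D_m=O(m^{-2})$, then $m\lambda_m$ is bounded. So there are networks $T_m$ of bounded length with $P(\delta_{T_m})\to0$. Since $\delta_{T_m}$ is 1-Lipschitz, it tends to zero at every point of the support. The closed walks around these networks can be parametrized on $[0,1]$ so as to be uniformly Lipschitz and uniformly bounded. By Arzelà–Ascoli, a subsequence converges to a Lipschitz curve containing the support.

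If $P$ is not a point mass, then $m\lambda_m\ge\lambda_1\ge L_1/4>0$. Thm. 2 then rules out $D_m=o(m^{-2})$. □

### Incentive Properties

The center might worry that an optimizing agent is less informative than one who samples honestly. It loses at most a constant factor, at every report size.

**Cor. 3.** *Let $X_m$ be optimal and let $\hat P_m$ consist of $m$ independent draws. Then $W(X_m,P)\lesssim\mathbb E\,W(\hat P_m,P)$.*

*Proof.* The measure $\hat P_{k+1}$ is the average of its leave-one-out empirical measures. By convexity, $\mathbb E\,W(\hat P_k,P)$ is nonincreasing in $k$. It is also at least $w_k$. Hence $\bar w_m\le\mathbb E\,W(\hat P_m,P)$, and Thm. 1 applies. □

Now suppose that each point costs $\tau$. An agent who chooses both the size and the points minimizes $D(X)+\tau|X|$.

**Cor. 4.** *Let $k$ be the least positive integer with $\lambda_k\le\tau k^2$. Every best response has $|X|\le2k$ and $W(X,P)\lesssim\tau k^2$. For beliefs on $[0,1]^d$ and $\tau\le1$, this gives*
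$$|X|\lesssim\tau^{-d/(2d+1)},\qquad W(X,P)\lesssim\tau^{1/(2d+1)}.$$
*For each belief on $[0,1]^d$ with a bounded density, both orders are exact as $\tau\to0$.*

*Proof.* Comparison with an optimal $k$-point report gives $D(X)+\tau|X|\le\lambda_k/k+\tau k\le2\tau k$. So $|X|\le2k$, and (7) gives $W(X,P)\lesssim\lambda_{2k}+4\tau k^2\lesssim\tau k^2$.

On the cube, a path through a grid of mesh about $n^{-1/d}$ shows that $\lambda_n\lesssim n^{-1/d}$. Hence $k\lesssim\tau^{-d/(2d+1)}$.

If the density is bounded, then for a small $c>0$ the balls of radius $c|X|^{-1/d}$ around the reported points hold at most half of the mass. Thus $W(X,P)\ge\frac c2|X|^{-1/d}$. Combining this with each upper bound gives the lower bound on the other quantity. □

## Discussion

For the energy and Laplace kernels, the choice of MMD as a payment criterion costs the center nothing in its Wasserstein rate of convergence. Exact optimization is not needed. By (7), any report whose deficit is $O(\lambda_m/m)$ has the same guarantee, so it suffices that the agent do about as well as the stratified bound of Prop. 1.

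Our lower bounds average or sum over report sizes, as any bound in terms of $L_m$ must. We have not determined whether $W(X_m,P)\lesssim w_m$ holds for each individual $m$, including sizes at which the belief is unusually close to an $m$-point measure. The two sides of Thm. 2 need not match when $L_m/m$ decays very slowly or irregularly. We have not optimized the dependence on dimension, and we make no claim about smooth kernels such as the Gaussian, for which Lem. 2 fails.

The results carry over to market scoring rules and weighted-score wagering mechanisms built on these sample scores, provided the agent is risk neutral, reports once, and takes the other reports and the wagers as given. Its payoff is then a positive affine function of its own score, so its optimal reports of each size are unchanged.
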